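# A Bound on the Central Path That Survives Low-Rank Changes to A

Claude

*Autonomous unpublished manuscript*

## Abstract

Vavasis and Ye showed that the central path of a linear program with $n$ inequalities consists of $O(n^2)$ straight and curved segments, where the length of a curved segment is controlled by a condition number $\bar\chi_A$ of the coefficient matrix. One additional row can make $\bar\chi_A$ arbitrarily large. We ask how much of the structure of the path remains.

Suppose that $A$ comes from a real matrix $A_0$ by appending a total of $k$ arbitrary rows and columns, or by adding an arbitrary matrix of rank at most $k/2$. We prove that the path has at most $2^{O(k)}n^{2\lfloor k/2\rfloor+2}$ segments, with curved lengths bounded in terms of $n$, $k$ and $A_0$ alone. For each fixed $k$, appending $k$ columns can force this count, up to logarithmic factors. For $k=0$ we determine the exact worst-case order, which is $n^2/\log n$. As a consequence, an existing interior point algorithm is strongly polynomial whenever $A$ is a small-integer matrix plus a matrix of bounded rank, without being given the decomposition.

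## 1 Changing the coefficient matrix

Our subject is the central path of the linear programming problem

$$\begin{array}{ll}\text{minimize}&\mathbf b^Ty\\ \text{subject to}&A^Ty-s=\mathbf c,\quad s\ge0,\end{array}\tag{1}$$

and of its primal, which maximizes $\mathbf c^Tx$ subject to $Ax=\mathbf b$, $x\ge0$. The real matrix $A$ has $n\ge2$ columns and independent rows. Except in Corollary 2, both problems are assumed strictly feasible.

Vavasis and Ye [15] proved that this path can be cut into $O(n^2)$ segments of two kinds. A *straight* segment stays close to its chord and may be arbitrarily long. On a *curved* segment the path parameter $\mu$ changes by a factor that is bounded independently of $\mathbf b$ and $\mathbf c$. That factor is governed by the condition number $\bar\chi_A$, or by its infimum $\bar\chi_A^*$ over column scalings [5, 11].

These parameters are fragile. Compare

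$$A_0=\begin{pmatrix}1&1&1&1\end{pmatrix},\qquad A=\begin{pmatrix}1&1&1&1\\0&\epsilon&1&2\end{pmatrix}.$$

Here $\bar\chi_{A_0}=1$, while $\bar\chi_A^*\to\infty$ as $\epsilon\to0^+$. The same difficulty appears in [15, Section 8], where initialization with a dummy variable is set aside because it appends a row to $A$. We ask whether the path is as fragile as the parameter.

To measure a change of matrix, let $W=\ker A$ and $W_0=\ker A_0$, and put

$$d(A,A_0)=\dim(W+W_0)-\dim(W\cap W_0).\tag{2}$$

Each appended row or column costs at most 1 in this distance, and an added matrix of rank $r$ costs at most $2r$ (see Section 3). The sizes of the new entries play no role. We prove three theorems.

1. If $d(A,A_0)\le k$, the path has at most $3(85n^2)^{\lfloor k/2\rfloor+1}$ segments. On a curved one, $\ln\mu$ changes by at most $2^{O(k)}\ln(n\bar\chi^*_{A_0})$.
2. For each fixed $k$, there are instances that need $\Omega((n^2/\log n)^{\lfloor k/2\rfloor+1})$ segments, whatever bound depending on $A_0$ is placed on the curved lengths.
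3. For $k=0$, the path has $O(n^2/\log n)$ segments, if $\ln\mu$ may change by $O(n\ln(n\bar\chi_A^*))$ on a curved one.

Thus the first arbitrary row leaves the quadratic bound intact, and every two changes multiply the worst case by about $n^2$.

For intuition, plot each $\ln x_i$ against $\ln\mu$. Along a straight segment each graph is nearly horizontal or nearly diagonal. When $k=0$, only $O(n)$ such lines are available, and the path turns where they meet. A change of matrix contributes a $k$-dimensional space with a norm that varies along the path. A direction whose norm stays constant can create new horizontal lines. A direction whose norm is proportional to $1/\mu$ can create new diagonal lines. We show that each further round of turns needs a new direction of both kinds. No direction is of both kinds on a long interval, so there are at most $\lfloor k/2\rfloor$ further rounds.

The closest earlier result on extra rows and columns is due to Norton, Plotkin and Tardos [12]. Using parametric search, they extended Tardos' theorem [14] to a fixed number of designated extra rows and columns. Their result does not concern the central path.

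For an unchanged matrix, Monteiro and Tsuchiya [11] bounded the curvature integral of the path, and Dadush, Huiberts, Natura and Végh [5] reduced the iteration count to $O(n^{2.5}\log n\log(n\bar\chi_A^*))$. Mizuno, Megiddo and Tsuchiya [10] showed that there can be $n^2/8$ crossover events, so our third theorem cannot be obtained by counting those events.

For arbitrary matrices, Allamigeon, Benchimol, Gaubert and Joswig [2] constructed paths with exponentially many segments. Allamigeon, Dadush, Loho, Natura and Végh [3] gave a method whose iteration count is within a polynomial factor of the number of segments. We use their method to turn our geometric bound into a running time.

Sections 2 and 3 collect the facts we need about the path and the parameters. Section 4 contains the main estimate. The three theorems are proved in Sections 5, 6 and 7, and Section 8 gives the consequences for algorithms.

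## 2 Straight and curved segments

Products and quotients of vectors are taken entrywise, $e$ is the vector of ones, and unmarked norms are 2-norms. The central path consists of the feasible pairs with $xs=\mu e$. It extends continuously to $\mu=0$.

**Definition.** An interval $[\mu_1,\mu_2]$ is **straight** if every convex combination $(\hat x,\hat s,\hat\mu)$ of the triples $(x,s,\mu)$ at its endpoints satisfies $\|\hat x\hat s-\hat\mu e\|\le\hat\mu/6$. It is **$C$-short** if $\mu_2\le C\mu_1$. The path **has $T$ segments at resolution $C$** if every interval $[0,\bar\mu]$ can be cut into at most $T$ intervals, each straight or $C$-short.

The short intervals are the curved segments. A smaller constant in place of $1/6$ would affect only the constants in the resolution. Both conditions are closed, so by compactness it suffices to prove uniform bounds for intervals that avoid $\mu=0$.

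We therefore use $t=\ln\mu$ as the parameter. Lemma 8 of [15], whose proof is symmetric in $x$ and $s$, gives

$$x(u)\le n\,x(v),\qquad s(u)\le n\,s(v)\qquad(u\le v).\tag{3}$$

Let $X=\operatorname{diag}(x(t))$, and let $P=P(t)$ be the orthogonal projector onto $X^{-1}W$. Put $p=\dot x/x$ and $q=\dot s/s$. Then $p+q=e$, $p\in X^{-1}W$ and $q\perp X^{-1}W$, so $p=Pe$ and $q=(I-P)e$. Since $x(t)-x(u)\in W$ and $s(t)-s(u)\in W^\perp$, we have for every $u$

$$q=(I-P)\frac{x(u)}{x(t)},\qquad p=P\,\frac{s(u)}{s(t)}.\tag{4}$$

For a partition $(B,N)$ of the indices and $u\le t$, it follows that

$$\|q_N\|\le\Big\|\frac{x_N(u)}{x_N(t)}\Big\|+n^{3/2}\|P_{NB}\|,\qquad
\|p_B\|\le\Big\|\frac{s_B(u)}{s_B(t)}\Big\|+n^{3/2}\|P_{NB}\|.\tag{5}$$

Let $\Pi$ be the coordinate projector on $B$. Both $\|P_{NB}\|$ and $\|(I-P)\Pi P\|$ equal $\|\Pi P-P\Pi\|$. Hence

$$\|P_{NB}\|=\max\{\operatorname{dist}((w_B,0),X^{-1}W):\ w\in X^{-1}W,\ \|w\|\le1\}.\tag{6}$$

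**Definition.** A time $t$ is **split** if some partition has $\|p_B\|,\|q_N\|,\|P_{NB}\|\le1/4$.

This is a pointwise relative of the polarization studied in [3].

**Lemma 1** *Suppose every time in $[u,v]$ is split. Then $[u+21\ln n,\ v-21\ln n]$, if nonempty, is straight.*

PROOF. By continuity of $p$, the partition is constant on $[u,v]$. We have $p_i\ge3/4$ on $N$ and $p_i\le1/4$ on $B$. So for fixed $w\in W$, the ratio $\|w_N/x_N\|\,/\,\|w_B/x_B\|$ falls by a factor of at least $e^{\tau/2}$ over any time $\tau$.

The quadratic form $\|w_B/x_B\|^2-\|w_N/x_N\|^2$ is nondegenerate on $W$ at every time. Otherwise some nonzero $w\in X^{-1}W$ would have $(w_B,-w_N)\perp X^{-1}W$. Then $(w_B,0)$ would be at distance $\|w\|/2$ from that subspace, contrary to (6). The signature of the form is therefore constant. Choose a maximal subspace on which it is positive at time $u$, and one on which it is negative at time $v$. Their dimensions add up to $\dim W$.

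Fix $t$ with $\zeta=e^{-\min(t-u,v-t)/2}\le1/2$, and scale both subspaces by $X^{-1}$. Their respective elements $f$ and $g$ satisfy $\|f_N\|\le\zeta\|f_B\|$ and $\|g_B\|\le\zeta\|g_N\|$. The subspaces thus meet only in $0$, and every $w\in X^{-1}W$ is a sum $f+g$. Now

$$\|(w_B,0)-f\|=\|(g_B,f_N)\|\le\zeta\|(f_B,g_N)\|\le\frac{\zeta}{1-\zeta}\|w\|.$$

So $\|P_{NB}\|\le2\zeta$ by (6). The entries of $x_N(u)/x_N(t)$ and $s_B(u)/s_B(t)$ are at most $\zeta$, and (5) gives $\|p_B\|+\|q_N\|\le6n^{3/2}\zeta$. The integral of this bound over the trimmed interval is less than $1/12$.

Let $\eta_i$ be the change over the trimmed interval in $\ln x_i$ if $i\in B$, and in $\ln s_i$ if $i\in N$. Then $\|\eta\|\le1/12$. With $\mu_1\le\mu_2$ the endpoint parameters, the changes in $x_i$ and $s_i$ satisfy

$$|\Delta x_i\Delta s_i|=\mu_2\,|1-e^{-\eta_i}|\,|1-e^{\eta_i}\mu_1/\mu_2|\le2\mu_2|\eta_i|.$$

The convex combination with weight $\lambda$ on the upper endpoint has $\hat x\hat s-\hat\mu e=-\lambda(1-\lambda)\Delta x\Delta s$ and $\hat\mu\ge\lambda\mu_2$. This proves the lemma. ∎

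## 3 The parameters $\bar\chi_A$ and $d(A,A_0)$

With $D$ ranging over positive diagonal matrices, define

$$\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|,\qquad\bar\chi_A^*=\inf_D\bar\chi_{AD}.$$

For a matrix with no rows we set $\bar\chi_A=1$. Write $\chi=\bar\chi_{A_0}+1$ and $K=n\chi\ge4$. Every diagonally weighted least-squares projector onto $W_0$ or $W_0^\perp$ has norm at most $\chi$. We need two standard consequences.

**Lemma 2** *Let $V$ be $W_0$ or $W_0^\perp$.*

*(a) If $z>0$ and $Q$ is the orthogonal projector onto $\operatorname{diag}(z)^{-1}V$, then $|Q_{ij}|\le\chi\min(z_i/z_j,\ z_j/z_i)$.*

*(b) For $w\in V$ and an index set $S$, there is $w'\in V$ with $w'_S=w_S$ and $\|w'\|\le\chi\|w_S\|$.*

PROOF. The numbers $z_iQ_{ij}/z_j$ are the entries of a weighted projector onto $V$, and $Q$ is symmetric. This gives (a). For (b), project $(w_S,0)$ onto $V$ with weight 1 on $S$ and weight $\epsilon$ elsewhere, and take a limit point as $\epsilon\to0$. ∎

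Formula (2) is the usual metric on subspaces. It covers the following changes.

1. Appending a row moves the null space by at most 1. For instance, the dummy-variable constraints $A^Ty+\tau a\ge\mathbf c$, $\tau\ge0$ have a matrix at distance 1 from $(A,0)$, for every vector $a$. Moreover $\bar\chi_{(A,0)}=\bar\chi_A$.
2. Appending $j$ columns to $A_0$ gives a matrix within distance $j$ of $\operatorname{diag}(A_0,I_j)$, which has the same $\bar\chi$ as $A_0$.
3. If $E$ has rank $r$, then $d(A_0+E,A_0)\le2r$, because $W_0\cap\ker E$ has codimension at most $r$ in both null spaces.

## 4 Persistent directions

In this section $z(t)$ is any continuous positive vector function with $z(u)\le nz(v)$ for $u\le v$. It defines norms $\|w\|_t=\|w/z(t)\|$, with duals $\|r\|_t^*=\|z(t)r\|$.

Put $U=W\cap W_0$. The dimensions of $E_0=W_0/U$ and $E_1=W/U$ add up to $d(A,A_0)$. Give these spaces the quotient norms. For $J=[u,v]$, let $\rho_i(J,M)$ be the number of singular values that are at least $1/M$ for the identity map

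$$(E_i,\|\cdot\|_u)\longrightarrow(E_i,\|\cdot\|_v).$$

Equivalently, $\rho_i(J,M)$ is the largest dimension of a subspace on which $\|\cdot\|_u\le M\|\cdot\|_v$. It counts the directions that *persist* across $J$. The second description shows that

$$\rho_i(J',n^2M')\ge\rho_i(J,M)\qquad\text{if }J'\subset J\text{ and }M'\ge M.\tag{7}$$

Fix an interval $J_0=[t_0,t_1]$ and a number $M\ge K$. Let $\Omega=M^{c_0}$, where $c_0$ is a sufficiently large absolute constant. We write $a\lesssim a'$ if $a\le M^{O(1)}a'$, where the exponent is absolute and **does not depend on $c_0$**.

The $2n$ numbers $z_j(t_0)$ and $z_j(t_1)$ are called *levels*.

**Definition.** An interval $J\subset J_0$ is **quiet** if the following holds for every index $i$ and every $\theta=\ell\,\Omega^{\gamma}$, with $\ell$ a level and $\gamma\in\{\pm1,\pm\frac12\}$: either $z_i\le n\theta$ throughout $J$, or $z_i\ge\theta/n$ throughout $J$.

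Cut $J_0$ at the first time that $z_i\ge\theta$, for each such $i$ and $\theta$. This takes at most $8n^2$ cuts and leaves only quiet intervals.

Now fix a quiet interval $J=[u,v]$ and a time $t\in J$. Define

$$\omega_i=\min\Big(\Omega,\ \min_{\ell}\max\Big(\frac{z_i(t)}{\ell},\frac{\ell}{z_i(t)}\Big)\Big),\qquad\|h\|_\omega=\|\omega h\|.$$

A vector with moderate $\omega$-norm is concentrated on coordinates near the levels. Weights of this kind go back to Combes and Thomas [4].

For the rest of the section we use coordinates scaled at time $t$. We divide the vectors of $W_0,W,U$ by $z=z(t)$, multiply those of their orthogonal complements by $z$, and keep the same names. Thus $\|w\|_{t'}=\|wz/z(t')\|$ and $\|r\|^*_{t'}=\|rz(t')/z\|$. Let $P_0$ and $P$ be the orthogonal projectors onto $W_0$ and $W$. Then

$$\|h\|\le\|h\|_\omega\le\Omega\|h\|,\qquad\|P_0h\|_\omega\lesssim\|h\|_\omega,\qquad\|h\|_\omega\lesssim\min(\|h\|_{t_0},\|h\|^*_{t_1}).\tag{8}$$

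The second estimate follows from Lemma 2(a), since $\omega_i/\omega_j\le\max(z_i/z_j,z_j/z_i)$. The third holds because $\omega_i\le n^2z_i/z_i(t_0)$ and $\omega_i\le n^2z_i(t_1)/z_i$.

We want the second estimate with $P$ in place of $P_0$. Two lemmas prepare for this.

**Lemma 3** *For every $h$ there are $w\in W_0$ and $r\in W_0^\perp$ such that*

$$\|P_0h-w\|+\|(I-P_0)h-r\|\lesssim\|h\|_\omega/\Omega,\qquad\|w\|_u+\|r\|_v^*\lesssim\Omega\|h\|_\omega.$$

PROOF. By linearity we may take $h$ to be the $j$th unit vector, so that $\|h\|_\omega=\omega_j$. If $\omega_j=\Omega$, take $w=r=0$. Otherwise $\omega_j=\max(z_j/\ell,\ell/z_j)$ for some level $\ell$.

Let $S$ consist of the indices with $z_i\le n\ell/\Omega$ throughout $J$. Since $J$ is quiet, all other indices have $z_i\ge\ell/(n\Omega)$ throughout $J$. Put $g=P_0h$. Lemma 2(a) gives

$$\|g_S\|\lesssim\frac{\ell}{\Omega z_j}\le\frac{\omega_j}{\Omega},\qquad\|zg\|\lesssim z_j\le\ell\omega_j.$$

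By Lemma 2(b) there is $w'\in W_0$ with $w'_S=g_S$ and

$$\|zw'\|\le\chi\|(zg)_S\|\lesssim(\ell/\Omega)\|g_S\|.$$

The lower bound on $z$ outside $S$ yields $\|w'\|\lesssim\|g_S\|\lesssim\omega_j/\Omega$. The vector $w=g-w'$ vanishes on $S$ and has $\|zw\|\lesssim\ell\omega_j$. The lower bound on $z(u)$ outside $S$ yields $\|w\|_u\lesssim\Omega\omega_j$.

The same argument with $W_0^\perp$, $1/z$, $1/\ell$ and time $v$ produces $r$. ∎

**Lemma 4** *Let $F$ and $G$ be subspaces of a subspace $H$, with $\dim F+\dim G\ge\dim H$. Suppose that $\alpha\ge1$, $\Omega\ge2\alpha^2$, and*

$$\|f\|_\omega\le\alpha\|f\|,\qquad|g^Th|\le\frac{\alpha}{\Omega}\|g\|\,\|h\|_\omega$$

*for all $f\in F$, $g\in G$ and $h\in\mathbf R^n$. Then the orthogonal projection of any $h$ onto $H$ is a sum $f+g$ with $f\in F$, $g\in G$,*

$$\|f\|\le3\|h\|_\omega,\qquad\|g\|\le4\alpha^2\|h\|_\omega/\Omega.$$

*In particular, its $\omega$-norm is at most $7\alpha^2\|h\|_\omega$.*

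PROOF. A vector $f\in F\cap G$ satisfies $\|f\|^2\le\|f\|^2/2$. Hence $H=F\oplus G$. Write the projection as $f+g$. Then $\|f\|\le\|h\|_\omega+\|g\|$ and $\|g\|^2=g^T(h-f)$. Therefore

$$\|g\|\le\frac{\alpha}{\Omega}\big(\|h\|_\omega+\alpha\|f\|\big)\le\frac{2\alpha^2}{\Omega}\|h\|_\omega+\frac{\|g\|}{2}.$$

The three bounds follow. ∎

The main estimate says that $P$ behaves like $P_0$ unless an additional direction persists between $t$ and an end of $J$.

**Lemma 5** *Suppose that*

$$\rho_0([u,t],\Omega^2)\le\rho_0(J_0,M)\quad\text{and}\quad\rho_1([t,v],\Omega^2)\le\rho_1(J_0,M).\tag{9}$$

*Then $\|Ph\|_\omega\lesssim\|h\|_\omega$ for all $h$.*

PROOF. We pass from $W_0$ down to $U$, and then from $U$ up to $W$.

STEP 1. Let $H_0=W_0\cap U^\perp$. This is the dual space of $E_0$, and its dual norm at time $t'$ is

$$\|f\|^\circ_{t'}=\max\{f^Tw:w\in W_0,\ \|w\|_{t'}\le1\}=\min\{\|r\|^*_{t'}:r\in f+W_0^\perp\}.$$

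At $t'=t$ it is the 2-norm. A map and its adjoint have the same singular values. So there is a subspace $F\subset H_0$ of dimension $\rho_0(J_0,M)$ on which $\|f\|^\circ_{t_1}\le M\|f\|^\circ_{t_0}\le nM\|f\|$. Each $f\in F$ can thus be written as

$$f=P_0r,\qquad r\in U^\perp,\qquad\|r\|^*_{t_1}\lesssim\|f\|.$$

By (8), $\|f\|_\omega\lesssim\|r\|_\omega\lesssim\|f\|$.

By (9) there is also a subspace $G\subset H_0$, of codimension at most $\dim F$, on which $\|g\|_u^\circ\le\|g\|/\Omega^2$. For $g\in G$ and any $h$, take $w$ from Lemma 3. Then

$$|g^Th|=|g^TP_0h|\le\|g\|_u^\circ\|w\|_u+\|g\|\,\|P_0h-w\|\lesssim\|g\|\,\|h\|_\omega/\Omega.$$

Lemma 4 applies with $\alpha\lesssim1$, provided $c_0$ is large.

Let $R$ be the orthogonal projector onto $U^\perp=W_0^\perp\oplus H_0$. With $f=P_0r$ and $g$ given by Lemma 4,

$$Rh=(I-P_0)h+f+g=(I-P_0)(h-r)+r+g.$$

The first expression shows that $\|Rh\|_\omega\lesssim\|h\|_\omega$. In the second, $\|r\|_\omega+\|r\|_v^*\lesssim\|h\|_\omega$ and $\|g\|\lesssim\|h\|_\omega/\Omega$. Applying Lemma 3 to $h-r$, we obtain $r'\in U^\perp$ with

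$$\|Rh-r'\|\lesssim\|h\|_\omega/\Omega,\qquad\|r'\|_v^*\lesssim\Omega\|h\|_\omega.\tag{10}$$

STEP 2. Let $H_1=W\cap U^\perp$, identified with $E_1$. Its quotient norm at time $t$ is the 2-norm. There is a subspace $F\subset H_1$ of dimension $\rho_1(J_0,M)$ such that each $f\in F$ has a representative $w\in f+U$ with $\|w\|_{t_0}\le nM\|f\|$. Since $f=Rw$, Step 1 and (8) give $\|f\|_\omega\lesssim\|f\|$.

By (9) there is a subspace $G\subset H_1$, of codimension at most $\dim F$, such that each $g\in G$ has a representative $w\in g+U$ with $\|w\|_v\le\|g\|/\Omega^2$. For $r'$ as in (10) we have $g^Tr'=w^Tr'$. Hence

$$|g^Th|=|g^TRh|\le\|w\|_v\|r'\|_v^*+\|g\|\,\|Rh-r'\|\lesssim\|g\|\,\|h\|_\omega/\Omega.$$

Lemma 4 now bounds the projector onto $H_1$ in the $\omega$-norm. Since $P$ is the sum of that projector and $I-R$, the proof is complete. ∎

## 5 On the number of segments

We return to the central path and to the projector $P(t)$ of Section 2.

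**Lemma 6** *Define levels, quiet intervals and $\omega$ on $J_0$ from $z=x$, or from $z=s$. Suppose that $J=[u,v]$ is quiet and that $\|P(t)h\|_\omega\lesssim\|h\|_\omega$ for all $h$ at every interior time of $J$. Then every $t\in[u+4\ln\Omega,\ v-4\ln\Omega]$ is split.*

PROOF. Exchanging $x$ with $s$ exchanges $P$ with $I-P$, so we may assume $z=x$. Put $\Gamma=\Omega^{1/2}$. Let $B$ consist of the indices $i$ for which some level satisfies $\ell/(n\Gamma)\le x_i\le n\Gamma\ell$ throughout $J$, and let $N$ be the rest. Thus $\omega_i\le n\Gamma$ on $B$. For $i\in N$ and each level $\ell$, quietness gives either $x_i\le n\ell/\Gamma$ throughout $J$ or $x_i\ge\Gamma\ell/n$ throughout $J$. Thus $\omega_i\ge\Gamma/n$ on $N$.

By (8), $\|x(t_0)/x(t)\|_\omega\lesssim1$, so (4) gives $\|q\|_\omega\lesssim1$. For $i\in N$ it follows that $|q_i|\lesssim1/\Gamma$, and hence $p_i\ge1/2$ throughout $J$.

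Now take $t$ in the trimmed interval. For $i\in N$ we have $\Omega^2x_i(u)\le x_i(t)\le x_i(v)/\Omega^2$. So $x_i(t)$ is at least a factor $\Omega$ away from every level, and $\omega_i=\Omega$. For $j\in B$ we get $|P_{ij}|\lesssim\omega_j/\omega_i\lesssim1/\Gamma$. Also

$$s_j(u)/s_j(t)=e^{u-t}x_j(t)/x_j(u)\le n^2/\Omega^3.$$

By (5), all of $\|P_{NB}\|$, $\|q_N\|$ and $\|p_B\|$ are $\lesssim1/\Gamma$. They are at most $1/4$ when $c_0$ is large. ∎

We can now prove the main theorem.

**Theorem 1** *There is an absolute constant $c_1$ with the following property. Let $A$ and $A_0$ be real matrices with $n$ columns and $d(A,A_0)\le k$. For every strictly feasible pair of problems with matrix $A$, the central path has*

$$3\,(85n^2)^{\lfloor k/2\rfloor+1}$$

*segments at a resolution $C$ with $\ln C\le c_1^{\,k+1}\ln(n\bar\chi^*_{A_0})$.*

PROOF. Scaling the columns of $A$ and $A_0$ by the same factors preserves the distance and the segments. We may therefore assume $\bar\chi_{A_0}\le2\bar\chi^*_{A_0}$.

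We apply Section 4 to two families: $x(t)$ on an interval $J_0$, and $\tilde z(t)=1/s(-t)$ on $-J_0$. Both are admissible by (3). Since $\tilde z(-t)=e^{-t}x(t)$, both give the projector $P(t)$. After reversing time, the quiet intervals and weights of $\tilde z$ are those of $s$.

Let $\rho=\rho_0+\rho_1$ for the first family, and let $\tilde\rho$ be the same count for the second family on the reversed interval. If $\sigma$ runs over the singular values of the first family on $J_0$, those of the second are $e^{-|J_0|}/\sigma$. There are at most $k$ of them. Consequently

$$\rho(J_0,M)+\tilde\rho(J_0,M)>k\quad\Longrightarrow\quad|J_0|\le2\ln M.\tag{11}$$

Put $M_0=K$ and $M_{j+1}=n^2M_j^{2c_0}$. Say that $J_0$ has *depth $j$* if $\rho(J_0,M_j)\ge j$ and $\tilde\rho(J_0,M_j)\ge j$. Every interval has depth 0.

We claim that an interval $J_0$ of depth $j$ can be cut into at most $85n^2$ pieces, each of which either has depth $j+1$ or consists of at most three segments that are straight or of length $O(\ln M_{j+1})$.

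Take $M=M_j$. First cut $J_0$ into at most $16n^2+1$ intervals that are quiet for both $x$ and $s$. Let $J=[u,v]$ be one of them. Let $u'$ be the last time in $J$ at which the first condition of (9) fails for $x$, with $u'=u$ if it never fails. Let $v'$ be the first time at which the second condition fails, with $v'=v$ if it never fails. These times exist because singular values vary continuously. Define two more times in the same way for $\tilde z$, and cut $J$ at all four. This gives at most five pieces.

Consider a piece $J'$ of positive length.

CASE 1, condition (9) holds throughout the interior of $J'$ for one of the families. By Lemmas 5, 6 and 1, removing $4\ln\Omega+21\ln n$ from each end of $J'$ leaves a straight interval or nothing.

CASE 2, condition (9) fails at an interior time for each family. Then $J'$ lies in $[u,u']$ or in $[v',v]$. By (7), one of $\rho_0(J',M_{j+1})$ and $\rho_1(J',M_{j+1})$ exceeds the corresponding count for $(J_0,M_j)$, and the other is no smaller. Thus $\rho(J',M_{j+1})\ge j+1$. The same argument applies to $\tilde\rho$, so $J'$ has depth $j+1$.

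This proves the claim. Apply it recursively to any compact interval. By (11), a piece of depth $j=\lfloor k/2\rfloor+1$ has length at most $2\ln M_j$, and we stop there. There are at most $(85n^2)^{\lfloor k/2\rfloor+1}$ final pieces, each contributing at most three segments. Finally, $\ln M_j\le(2c_0+2)^j\ln K$. ∎

In particular, the dummy-variable problem has $O(n^2)$ segments at resolution $(n\bar\chi_A)^{O(1)}$, whatever vector multiplies the dummy variable.

## 6 Instances with many segments

As in [2], we encode minima and maxima of logarithms by linear inequalities. In that construction, additive shifts come from large coefficients throughout the matrix. We may use only $k$ constraints with such coefficients, so each must carry many shifts at once. The remaining work is done by a sorting network, a device also used in linear formulations by Goemans [9].

Let $m\ge2$ be even and $L=m\lceil\log_2m\rceil$. Define

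$$\phi_r(t)=\max_{i\in\mathbf Z}\ \min\big(t-i(m-1),\ i+r\big),\qquad r=1,\dots,m.$$

This staircase rises with slope one on each interval $[im+r-1,\,im+r]$ and is constant elsewhere. Every integer is a corner of some $\phi_r$.

**Lemma 7** *On $[0,mL]$, the functions $\phi_1,\dots,\phi_m$ are computed by a circuit with $O(L)$ two-input minimum and maximum gates. Its inputs are constants and functions $t+\gamma$.*

PROOF. For $r=1,\dots,m$ put

$$\psi_r(t)=\max_{i\equiv r\ (\mathrm{mod}\ m)}\min\big(t-i(m-1),\ i+m\big).$$

On $[0,mL]$ only the terms with $-m\le i\le L$ are needed, so all the $\psi_r$ together take $O(L)$ gates. For $t\in[im,im+m]$, each of the lists $(\psi_r)$ and $(\phi_r)$ consists of the numbers $t-i(m-1)$ and $i+1,\dots,i+m-1$. The second list is sorted. It is obtained from the first by a sorting network with $O(m\log m)$ comparators [1]. ∎

**Theorem 2** *There is an absolute constant $c_2>0$ with the following property. Let $k\ge0$ and $\nu=n/(k+1)\ge1/c_2$. There is a matrix $A_0$ with $n$ columns and entries in $\{0,\pm1\}$ such that, for every $C\ge1$, some strictly feasible instance with $d(A,A_0)\le k$ needs at least*

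$$\big(c_2\,\nu^2/\log\nu\big)^{\lfloor k/2\rfloor+1}$$

*segments at resolution $C$. The matrix $A$ consists of a $\{0,\pm1\}$ matrix and $2\lfloor k/2\rfloor$ further columns. If $k\le1$, then $A=A_0$.*

PROOF. Give the circuit of Lemma 7 two outputs,

$$g'=\max_{r\text{ even}}(\phi_r-r+r/m),\qquad h'=\max_{r\text{ odd}}(\phi_r-r+r/m).$$

They are the maxima of $j/m+\min(t-j,0)$ over the even and the odd integers $j$, respectively. So for even $j$ and $t\in[j-1/m,\,j]$, we have $h'=(j-1)/m$ and $g'-h'=t-j+1/m$.

A *window of length $\lambda$* for functions $(g,h)$ is an interval on which $h$ is constant and $g-h$ rises with slope one from $0$ to $\lambda$. Given such a pair, put $\epsilon=\lambda/(mL)$. Form a *stage* from the circuit by replacing each input $t+\gamma$ by $g+\epsilon\gamma$, replacing each constant $\gamma$ by $h+\epsilon\gamma$, and multiplying the output shifts by $\epsilon$. A gate that computed $\phi(t)$ now computes $h+\epsilon\phi((g-h)/\epsilon)$. Each window for $(g,h)$ therefore contains $mL/2$ disjoint windows of length $\epsilon/m$ for the outputs.

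Let $\kappa=\lfloor k/2\rfloor$. Start from $(g,h)=(t,0)$ and the window $[0,1]$. Chain $\kappa+1$ stages, omitting the outputs of the last one. Each input window of the last stage contains $mL-1$ distinct corners of gates in its interior. In all, there are at least $(mL/2)^{\kappa+1}$ distinct corner times.

Number the inputs and gates in order of evaluation, and let $f_a(t)$ be the function at position $a$. Take a large parameter $Q$. Introduce a variable $y_a\ge0$ for each position, with the following constraints and objective.

- A minimum gate with arguments $a',a''$ has constraints $y_a\le y_{a'}$ and $y_a\le y_{a''}$. A maximum gate has the constraint $y_a\le y_{a'}+y_{a''}$.
- A constant input $\gamma_a$ of the first stage has the constraint $y_a\le Q^{\gamma_a}$.
- The objective is $\sum Q^{-\gamma_a}y_a$, summed over the inputs $t+\gamma_a$ of the first stage.
- An output $g=\max_{a\in S}(f_a+\gamma'_a)$ that feeds the inputs $g+\gamma_a$, $a\in S'$, has the single constraint
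$$\sum_{a\in S'}Q^{-\gamma_a}y_a\le\sum_{a\in S}Q^{\gamma'_a}y_a.$$

There are $2\kappa$ constraints of the last kind. The others form a $\{0,\pm1\}$ matrix $A'$ that does not depend on $Q$. Take $A_0=\operatorname{diag}(A',I_{2\kappa})$. The number of constraints is $O((\kappa+1)L)$. We choose $m$ as large as possible and repeat a nonnegativity constraint to reach exactly $n$. Then $mL=\Theta(\nu^2/\log\nu)$.

The optimal value is 0. By induction along the circuit, every feasible point with objective at most $Q^t$ has $y_a=O(Q^{f_a(t)})$, with constants independent of $Q$ and $t$. Conversely, $y_a=n^{-a}Q^{f_a(t)}$ is strictly feasible and has objective at most $Q^t$. The sublevel sets are bounded, so the primal is strictly feasible too.

Each central slack at $\mu$ is within a factor $2n$ of the largest value of that slack among feasible points with optimality gap at most $n\mu$ [3, Lemma 1.2]. Since $y_a$ is itself a slack, its central value at $\mu=Q^t$ satisfies $\log_Qy_a\to f_a(t)$ uniformly as $Q\to\infty$.

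On a straight or $C$-short interval, one of $x_i$ and $s_i$ grows by a factor of at most $\max(C,8)$. For a short interval this follows from $x_is_i=\mu$. For a straight interval, if both grew by more than 8, the combination with weight $1/8$ on the upper endpoint would have $\hat x_i\hat s_i\le\mu_2/16\le\hat\mu/2$, which is impossible. By (3), either $s_i$ or $s_i/\mu$ is constant on the interval, up to a factor independent of $Q$.

Choose small disjoint neighborhoods of the corner times. For large $Q$, no straight or $C$-short interval can contain one of them, in the parameter $\log_Q\mu$. Each neighborhood must therefore contain a cut. ∎

## 7 The case of an unchanged matrix

For $k=0$, Theorems 1 and 2 differ by a factor $\log n$. We show that the lower bound gives the true order.

Take $A_0=A$, with the columns scaled as in Theorem 1, and fix $[t_0,t_1]$. Put

$$g=8n^2K,\qquad G=g^n,\qquad\Delta=20\ln G.$$

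At time $t$, choose a basis $\mathcal B$ of $A$ that maximizes $\prod_{j\in\mathcal B}x_j(t)$. Let $T=A_{\mathcal B}^{-1}A$, with rows indexed by $\mathcal B$. Then $|T_{ji}|\le\chi$ by [15, Lemma 4], and $T_{ji}\ne0$ implies $x_i\le x_j$.

Join $j\in\mathcal B$ to $i\notin\mathcal B$ if $T_{ji}\ne0$ and $x_j\le gx_i$. We call the components of this graph *clusters*. They play the role of the layers in [15]. An index $j$ is an *$x$-anchor* if $x_j(t)\le gx_j(t_0)$, and an *$s$-anchor* if $s_j(t)\le gs_j(t_0)$.

**Definition.** The time $t$ is a **collision** if some cluster contains an $x$-anchor and an $s$-anchor.

**Lemma 8** *A time that is not a collision is split.*

PROOF. Let $B$ be the union of the clusters that contain an $x$-anchor. The matrix $\hat T$ with entries $T_{ji}x_i/x_j$ has null space $X^{-1}W$, and its entries between different clusters are at most $\chi/g$ in absolute value. For $w$ in that null space, the vector $\hat T(w_B,0)=-\hat T(0,w_N)$ can be computed using only those entries. Its norm is therefore at most $(K/g)\|w\|$. Subtracting it from the basic coordinates of $(w_B,0)$ gives a vector in $X^{-1}W$. By (6), $\|P_{NB}\|\le K/g$.

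The set $N$ has no $x$-anchor and $B$ has no $s$-anchor. So (5), with $u=t_0$, bounds $\|q_N\|$ and $\|p_B\|$ by $(\sqrt n+n^{3/2}K)/g\le1/4$. ∎

To count collisions we use the skew set-pair theorem of Frankl [8]. It concerns a sequence of pairs $(E_l,F_l)$ of sets of size at most $a$, with $E_l\cap F_l=\emptyset$ and with $E_l\cap F_{l'}\ne\emptyset$ for $l<l'$. Such a sequence has at most $\binom{2a}{a}\le4^a$ terms.

**Lemma 9** *Let $\tau_1<\dots<\tau_L$ be collisions at distance at least $\Delta$ from each other and from $t_0$. Then $L=O(n^2/\log n)$.*

PROOF. At time $\tau_l$, choose a cluster $Z$ with an $x$-anchor $j_l$ and an $s$-anchor $i_l$. These indices differ, because $e^{\tau_l-t_0}>g^2$. Put $\ell_l=x_{j_l}(t_0)$. All entries of $x(\tau_l)$ on $Z$ lie in $[\ell_l/G,\ G\ell_l]$.

We first find $w^l\in W$ and $v^l\in W^\perp$ whose supports $C_l$ and $D_l$ satisfy

$$C_l\cap D_l=\{i_l,j_l\},\qquad x(\tau_l)\ge\ell_l/G\text{ on }C_l,\qquad x(\tau_l)\le G\ell_l\text{ on }D_l.\tag{12}$$

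The submatrix of $T$ with rows $\mathcal B\cap Z$ and columns $Z$ has a connected support graph. It therefore represents a connected matroid, in which $i_l$ and $j_l$ lie on a common circuit [13, Chapter 4]. Take a null vector supported on this circuit. Extend the circuit minus $i_l$ to a basis, and take the tableau row of $j_l$ for that basis. The supports of these two vectors meet exactly in $\{i_l,j_l\}$.

Extend the null vector to $w^l\in\ker T$ using only basic coordinates outside $Z$. Extend the row to $v^l$ by taking the same combination of full rows of $T$, which adds only nonbasic coordinates. Since $T_{ji}\ne0$ implies $x_i\le x_j$, we obtain (12).

Now define

$$S_l=\{r:\ \ell_l/(nG)\le x_r(\tau_l)\le nG\ell_l\}.$$

We make two claims about these sets.

First, *each index $r$ belongs to at most $2n$ of them.* If $r\in S_l$, then $x_r(\tau_l)$ is within a factor $G^4$ of $x_{j_l}(t_0)$, and $s_r(\tau_l)$ is within a factor $G^4$ of $s_{i_l}(t_0)$. Between two consecutive occurrences of $r$, one of $x_r$ and $s_r$ grows by at least $G^{10}$. By (3), it then exceeds its values at all earlier occurrences by a factor greater than $G^8$. So every occurrence after the first uses an $x$-anchor or an $s$-anchor not used at an earlier occurrence. The claim follows.

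Second, *for each $j$, at most $4^a$ values of $l$ have $j_l=j$ and $|S_l|\le a$.* These values share one level $\ell$. For them put

$$E_l=(C_l\cap S_l)\setminus\{j\},\qquad F_l=(D_l\cap S_l)\setminus\{j,i_l\}.$$

By (12), $E_l\cap F_l=\emptyset$. Let $l<l'$. The vectors $w^l$ and $v^{l'}$ are orthogonal, and both are nonzero at $j$. Their supports must share another index $r$. We have $x_r(\tau_l)\ge\ell/G$ and $x_r(\tau_{l'})\le G\ell$, so $r\in S_l\cap S_{l'}$ by (3). Moreover $r\ne i_{l'}$. Indeed, $i=i_{l'}$ is an $s$-anchor at $\tau_{l'}$, so $s_i(\tau_{l'})\le gn\,s_i(\tau_l)$, and hence

$$x_i(\tau_l)\le gn\,e^{-\Delta}x_i(\tau_{l'})<\ell/G.$$

Thus $r\in E_l\cap F_{l'}$, and Frankl's theorem proves the claim.

The first claim gives $\sum_l|S_l|\le2n^2$. Together with the second, it yields

$$L\le n4^a+\frac{2n^2}{a+1}.$$

Take $a=\lfloor\frac14\log_2n\rfloor$. ∎

**Theorem 3** *For every strictly feasible pair of problems with matrix $A$, the central path has $O(n^2/\log n)$ segments at resolution $(n\bar\chi_A^*)^{O(n)}$. In the worst case this order cannot be improved at any resolution that depends only on $A$.*

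PROOF. Choose a maximal set of collisions as in Lemma 9. Every collision lies at distance less than $\Delta$ from one of them or from $t_0$. Removing these neighborhoods leaves $O(n^2/\log n)$ intervals, all of whose times are split by Lemma 8. Apply Lemma 1 to each. The lower bound is Theorem 2 with $k=0$. ∎

## 8 Complexity and Tardos' theorem

Join the consecutive cut points of Theorem 1 by chords. On a $C$-short segment, the Cauchy–Schwarz inequality gives

$$\hat x_i\hat s_i\ge\big((1-\lambda)\sqrt{\mu_1}+\lambda\sqrt{\mu_2}\big)^2\ge\hat\mu/C.$$

We may assume $C\ge2$, so the whole polygonal curve lies in the wide neighborhood $xs\ge(\mu/C)e$.

Theorem 1.1 of [3] states that if this neighborhood contains a polygonal curve with $T$ pieces that is parametrized by $\mu$ and runs from the starting value to $0$, then the subspace layered least squares method reaches an optimum in $O(n^{1.5}\log(nC)\,T)$ iterations.

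**Corollary 1** *Let $d(A,A_0)\le k$. From a strictly feasible pair with $\|xs/\mu-e\|\le1/6$, where $\mu=x^Ts/n$, the method of [3] finds exact optimal solutions in*

$$2^{O(k)}\,n^{2\lfloor k/2\rfloor+3.5}\log(n\bar\chi^*_{A_0})$$

*iterations.*

The starting point and the feasibility assumptions can be removed.

**Corollary 2** *Let $d(A,A_0)\le k$. Given only $A,\mathbf b,\mathbf c$, the algorithm of Dadush, Koh, Natura, Olver and Végh [6] finds optimal solutions or a certificate of infeasibility in*

$$2^{O(k)}\,n^{k+O(1)}\log(n\bar\chi^*_{A_0})$$

*arithmetic operations. For rational data it uses polynomial space.*

PROOF. Theorem 1.7 of [6] gives polynomial space and $n^{O(1)}\Gamma\log(n/\eta)$ operations, for any $\eta\in(0,1]$. Here $\Gamma$ bounds the number of linear pieces needed to approximate, within a factor $\eta$, the largest feasible value of any variable as a function of the permitted optimality gap. The bound is required for the primal and dual feasible problems among four auxiliary ones, whose matrices are

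$$A,\qquad(A,\,-A),\qquad\begin{pmatrix}A&0\\I&I\end{pmatrix},\qquad\begin{pmatrix}A&-A&0\\I&0&I\end{pmatrix}.$$

Apply the same four constructions to $A_0$. They are built from the operation $V\mapsto\{(w,-w_S):w\in V\}$, performed on a null space or on a row space. This operation preserves the distance (2). It multiplies the largest norm of a weighted projector by at most $\sqrt2$, because two least-squares terms for one coordinate merge into one term with an averaged target. Column scalings of $A_0$ extend to all four constructions.

An auxiliary problem may fail to be strictly feasible. In that case, delete the primal variables that are identically zero and project out those whose slacks are identically zero. This leaves the piece counts of the other variables unchanged [6, Section 2.1]. Neither operation increases the distance. Neither increases $\bar\chi$, as one sees by letting the corresponding weights tend to $0$ or $\infty$.

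Theorem 1 now applies to each problem, with at most $3n$ columns. Its polygonal curve approximates the required functions within the factor $\eta=1/(6nC)$; see the discussion after Theorem 1.4 in [3]. One more piece covers the final ray, on which those functions are affine. ∎

Suppose that $A_0$ has integer entries of bit length polynomial in $n$. Then $\log\bar\chi_{A_0}$ is polynomial in $n$ [15, Lemma 13]. Corollary 2 therefore extends Tardos' theorem to the matrices $A_0+E$, where $E$ is any rational matrix of bounded rank. Unlike the method of [12], the algorithm does not need the exceptional part to be identified. It need not know $k$ either.

## 9 Conclusions

A few arbitrary rows or columns can destroy every bound on $\bar\chi_A$, but a fixed number of them increases the number of segments only polynomially, with exponent $2\lfloor k/2\rfloor+2$. Several questions remain.

1. For $k\ge1$, our upper and lower bounds differ by a power of $\log n$. Theorem 3 suggests that the lower bound is the truth. Its proof uses the fact that each coordinate meets only $O(n)$ levels, which fails after a change of matrix.

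2. The logarithm of the resolution in Theorem 1 grows exponentially with $k$, because $M$ is raised to a power at each depth. We do not know whether polynomial growth suffices.

3. For an added matrix of rank $r$, our results place the exponent between $2\lfloor r/2\rfloor+2$ and $2r+2$. Closing this gap requires either examples that use extra rows and extra columns together, or a stronger upper bound for that mixture.

4. Matrices with two nonzero entries per column have polynomially many segments although $\bar\chi_A^*$ is unbounded; see [6]. Lemma 2 gives no useful estimate for them. Does their bound also survive a fixed number of side constraints?
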